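# Minimax Exponents for Partial Derivatives of a Multivariate Variance Function under Irregular Errors When Only the Derivative Is Smooth

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kou and Zhang estimate a partial derivative $\partial^{m}r$ of a variance function on $[0,1]^d$ at the uniform rate $(\ln n/n)^{s/(2s+2|m|+d)}$. They assume a known mean, a known design density, bounded responses, zero boundary values, and $s$-Hölder smoothness of $\partial^m r$ alone. We determine how far this exponent can be improved when the errors are independent of the design. For a known error law whose scale family has squared Hellinger modulus $t^{\nu+o(1)}$ with $0<\nu\le2$, or which has a nonzero atom ($\nu=0$), the minimax exponent is
$$\frac{s}{2s+2|m|+d}\cdot\frac{1+2\gamma}{1+\nu\gamma},\qquad \gamma=\min_{\emptyset\ne B\subseteq\{1,\dots,d\}}\frac{s+\sum_{i\in B}m_i}{|B|}.$$
For $\nu<2$ it depends on the shape of $m$ and not only on $|m|$. No error law, even a noiseless one, gains more than the factor $1+2\gamma$. For an unknown law with endpoint mass at least of order $t^\nu$, $\nu<2$, and with $\max r$ bounded below, the exponent is the same, truncated at $1/2$. Without the boundary condition, no error law gains anything when $d\ge2$ and $m\neq0$.

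**Keywords:** minimax lower bound; partial derivative; irregular errors; wavelet estimator; heteroscedastic model

**MSC:** 62G08; 62G20; 62C20; 42C40

## 1. Introduction

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair satisfying
$$Y=g(X)+f(X)U. \tag{1}$$
Here $X$ has density $h$ on $[0,1]^d$, $f\ge0$, $\mathbb EU=0$ and $\mathbb EU^2=1$. The functions $g$ and $h$ are known. The target is the partial derivative $\partial^m r$ of the variance function $r=f^2$, where $m=(m_1,\dots,m_d)$ and $|m|=\sum_i m_i$.

Kou and Zhang [1] assume that $\partial^m r$ is $s$-Hölder, that $Y$ is bounded, and that $r$ satisfies zero boundary conditions. Their wavelet estimator has uniform error $O_{a.s.}((\ln n/n)^{s/D})$, where
$$D=2s+2|m|+d .$$
This is Stone's rate [2], which is optimal for regular errors. Much of the minimax theory of variance estimation concerns the effect of an unknown mean [3–6]. In the setting of [1] the mean is known, and the room for improvement lies in the error law. The most familiar bounded laws, such as the uniform, the truncated normal and the discrete ones, are irregular.

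Irregular errors are known to allow faster estimation [7]. If the errors have mass of order $t^\nu$ within distance $t$ of an endpoint, $0<\nu<2$, then an $s$-Hölder function can be estimated with exponent $s/(d+\nu s)$; see [8–11]. The usual scaling suggests the exponent
$$\frac{s}{d+\nu(s+|m|)} \tag{2}$$
for a derivative. The work closest to ours is that of Reiß and Selk [12]. For $d=1$ and $\nu=1$, they estimate linear functionals of a $\beta$-Hölder boundary at the rate $n^{-(\beta+1/2)/(\beta+1)}$. The noiseless counterpart is Bakhvalov's rate for Monte Carlo integration [13]; see [14] for recovery from independent samples.

The hypotheses of [1] control a single derivative of $r$. Hence $r$ may have rough components that hardly change $\partial^m r$ but blur the singularities of the error law. We show that, for errors independent of the design, the exponent is therefore
$$\rho(\nu)=\frac sD\cdot\frac{1+2\gamma}{1+\nu\gamma},\qquad \gamma=\min_{\emptyset\ne B\subseteq\{1,\dots,d\}}\frac{s+|m_B|}{|B|},\qquad |m_B|=\sum_{i\in B}m_i. \tag{3}$$
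For $\nu<2$, it agrees with (2) exactly when $d\max_i m_i\le s+|m|$, and it is strictly smaller otherwise. When the law is known, we need only that it has an index $\nu$ in the sense of Section 2. Its singularities may have any shape and location. When the law is unknown, we use an endpoint condition and a lower bound on $\max r$, and the exponent is $\min\{\rho(\nu),1/2\}$.

Several tools are borrowed. The lower bound uses the comparison with an erasure channel due to Polyanskiy and Wu [15], together with the bound on contraction by the Hellinger diameter [16]. These reduce every error law to a noiseless problem, in which we hide a bump behind random rough functions. The upper bound uses hyperbolic wavelets [17,18] and repeated correction of a pilot estimate, as in multilevel Monte Carlo approximation [19]. Its main step is the construction of nearly unbiased responses with small variance.

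Section 2 gives the assumptions and the estimator. Section 3 proves five lemmas. The main theorem is stated and proved in Section 4.

## 2. Wavelet Estimator

We work under the following assumptions.

**A1:** The function $r$, extended by zero outside $[0,1]^d$, has continuous derivatives $\partial^\theta r$ on $\mathbb R^d$ for all $\theta\le m$.

**A2:** The function $g$ is known and bounded.

**A3:** The density $h$ is known, and $0<c_2\le h\le c_3$ on $[0,1]^d$.

**A4:** The error $U$ is bounded and independent of $X$.

These are the assumptions of [1], except that $U$ and $X$ are only called uncorrelated there. The proofs in [1] use $\mathbb E[U|X]=0$ and $\mathbb E[U^2|X]=1$, and we strengthen this to independence.

Fix $s,L>0$. The norm of the Hölder space $H^s$ controls the derivatives of order at most $k=\lceil s\rceil-1$, and the $(s-k)$-Hölder seminorms of those of order $k$. Let $\mathcal F$ be the set of $r\ge0$ that satisfy A1 and $\|\partial^m r\|_{H^s(\mathbb R^d)}\le L$.

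Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $\mu_\Delta$ be the law of $e^{\Delta/2}U$, and put
$$\mathcal H(t)=\sup_{|\Delta|\le t}H^2(\mu_0,\mu_\Delta).$$
Note that $H(\mu_x,\mu_y)$ depends only on $|x-y|$. We say that $U$ has **index** $\nu\in(0,2]$ if $\mathcal H(t)=t^{\nu+o(1)}$ as $t\to0$. We say that it has **index** $0$ if it has an atom at a nonzero point.

For example, let $0<\nu<2$ and let $U$ have density proportional to
$$(1-|u|/u^*)_+^{\nu-1},\qquad u^*=\sqrt{(\nu+1)(\nu+2)/2}. \tag{4}$$
The region within $O(t)$ of the endpoints contributes order $t^\nu$ to $\mathcal H(t)$, and the rest contributes $O(t^2\int_t^1x^{\nu-3}dx)$. So $\mathcal H(t)\asymp t^\nu$. The case $\nu=1$ is the uniform law.

For unknown laws, fix $c_4\ge3$. Let $\mathcal U_\nu$ be the set of laws with mean $0$ and variance $1$ such that $u^*=\operatorname{ess\,sup}|U|\le c_4$ and
$$\mathbb P\big(|U|\ge(1-t)u^*\big)\ge t^\nu/c_4,\qquad 0<t<1. \tag{5}$$
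The endpoint $u^*$ is not assumed known. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or $r$, nor on the law when it ranges over $\mathcal U_\nu$.

Let $\phi,\psi$ be a compactly supported orthonormal scaling function and wavelet, with more than $s+|m|+1$ continuous derivatives and vanishing moments [20]. Put $\Phi_{j,k}(x)=2^{jd/2}\prod_i\phi(2^jx_i-k_i)$. In one variable, put $\psi_{0,k}=\phi(\cdot-k)$ and $\psi_{j,k}=2^{(j-1)/2}\psi(2^{j-1}\cdot-k)$ for $j\ge1$. The products $\psi_{\mathbf j,k}=\bigotimes_i\psi_{j_i,k_i}$ form the hyperbolic wavelet basis. Sums over $k$ run over the functions whose supports meet the cube.

The estimator of [1] averages the squares $Y_i^2$. We replace them by responses adapted to a pilot estimate $\tilde r$. Given $\nu\in[0,2]$, let
$$0\le a\le a_*:=\frac{\gamma}{1+\nu\gamma},\qquad \sigma=n^{-a},\qquad \varepsilon^2=\frac{\sigma^{2-\nu}}n .$$
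For $\delta>0$, a function $Z$ of $(X,Y)$ is an **$(a,\delta)$-response for $r-\tilde r$** if, almost surely,
$$\big|\mathbb E[Z|X]-(r-\tilde r)(X)\big|\le n^\delta\varepsilon,\qquad \mathbb E[Z^2|X]\le n^\delta\sigma^{2-\nu},\qquad |Z|\le n^\delta\sigma^{1-\nu}. \tag{6}$$
For instance, $W=(Y-g(X))^2$ is a $(0,\delta)$-response for $r-0$ when $n$ is large.

Using a block of $n'\asymp n$ observations, define
$$\widehat I(\varphi)=\int_{[0,1]^d}\tilde r\varphi+\frac1{n'}\sum_{i}\frac{Z_i\,\varphi(X_i)}{h(X_i)} .$$
The updated pilot and the derivative estimator are
$$\widehat r=\sum_{|\mathbf j|\le J}\sum_k\widehat I(\psi_{\mathbf j,k})\psi_{\mathbf j,k},\qquad \widehat{\partial^m r}=(-1)^{|m|}\sum_k\widehat I(\partial^m\Phi_{j_*,k})\Phi_{j_*,k}, \tag{7}$$
where $|\mathbf j|=\sum_ij_i$, $2^J\asymp\varepsilon^{-2/(1+2\gamma)}$ and $2^{j_*}\asymp\varepsilon^{-2/D}$. The full procedure updates the pilot a bounded number of times, on fresh blocks, and then estimates the derivative. Estimation errors are measured in the supremum norm on $[0,1]^d$.

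We also write $\gamma_0=(s+|m|)/d$. Then $\gamma\le\gamma_0$ and $D=d(1+2\gamma_0)$.

## 3. Five Lemmas

The first three lemmas give the upper bounds, and the last two give the lower bound.

**Lemma 1.** *Let $r\in\mathcal F$, let $\tilde r$ be a fixed bounded function, and let $Z$ satisfy (6). With probability $1-O(n^{-2})$,*
$$\|\widehat r-r\|_\infty\le n^{2\delta}\varepsilon^{2\gamma/(1+2\gamma)},\qquad \|\widehat{\partial^m r}-\partial^m r\|_\infty\le n^{2\delta}\varepsilon^{2s/D}.$$
*Moreover, $\mathcal F$ is uniformly bounded and equicontinuous.*

**Proof.** In $\int r\psi_{\mathbf j,k}$, integrate by parts $m_i$ times in each $x_i$. If $j_i\ge1$, use the compactly supported antiderivative of the wavelet. It gains a factor of order $2^{-m_ij_i}$ and still annihilates polynomials of degree at most $s$. If $j_i=0$, use the antiderivative started at $0$, which is bounded on $[0,1]$. By A1 there are no boundary terms, and $\partial^m r$ vanishes outside the cube. Applying the Hölder condition in a coordinate with the largest $j_i$ gives
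$$\Big|\int r\psi_{\mathbf j,k}\Big|\lesssim2^{-|\mathbf j|/2}\,2^{-m\cdot\mathbf j-s\max_ij_i}.$$
With $B_l=\{i:j_i\ge l\}$, we have
$$m\cdot\mathbf j+s\max_ij_i=\sum_{l=1}^{\max_i j_i}(s+|m_{B_l}|)\ge\gamma\sum_{l\geq1}|B_l|=\gamma|\mathbf j|.$$
Hence the part of the expansion of $r$ with $|\mathbf j|>J$ is uniformly $O(J^d2^{-\gamma J})$. This also proves the last assertion.

By (6), A3 and Bernstein's inequality,
$$\Big|\widehat I(\varphi)-\int r\varphi\Big|\lesssim n^\delta\ln n\,\big(\varepsilon\|\varphi\|_2+\varepsilon^2\sigma^{-1}\|\varphi\|_\infty\big).$$
This holds with probability $1-O(n^{-2})$ simultaneously for the polynomially many functions $\varphi$ in (7).

Put $\sigma'=\varepsilon^{2\gamma/(1+2\gamma)}$. The condition $a\le a_*$ is equivalent to $\sigma'\le\sigma$. Since $2^{J/2}\varepsilon\asymp2^{-\gamma J}\asymp\sigma'$, and the supports at each level have bounded overlap,
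$$\|\widehat r-r\|_\infty\lesssim n^\delta(\ln n)^{d+1}(\sigma'+\sigma'^2/\sigma)\lesssim n^\delta(\ln n)^{d+1}\sigma'.$$

Next, $2^{j_*d/2}\varepsilon\asymp\varepsilon^{2\gamma_0/(1+2\gamma_0)}\le\sigma$. The projection of $\partial^m r$ onto the span of the $\Phi_{j_*,k}$ has uniform error $O(2^{-j_*s})$. Therefore
$$\|\widehat{\partial^m r}-\partial^m r\|_\infty\lesssim n^\delta\ln n\;2^{j_*(|m|+d/2)}\varepsilon+2^{-j_*s}\lesssim n^\delta\ln n\;\varepsilon^{2s/D}.\qquad\square$$

In the next two proofs, $\delta$ may be taken small, and it suffices to obtain (6) with a fixed multiple of $\delta$.

**Lemma 2.** *Let $U$ have a known bounded law of index $\nu<2$. Fix $0<a\le a_*$ and $\delta>0$. For large $n$, one can construct from $\tilde r$ a function $Z$ that is an $(a,\delta)$-response for $r-\tilde r$, for every $r\in\mathcal F$ with $\|r-\tilde r\|_\infty\le\sigma$.*

**Proof.** For a bounded Borel function $T$, write $F(x)=\int T\,d\mu_x$ and $S(x)^2=\int T^2d\mu_x$. The triangle and Cauchy–Schwarz inequalities give
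$$|S(x)-S(y)|\le\|T\|_\infty\sqrt{\mathcal H(|x-y|)},\qquad |F(x)-F(y)|\le(S(x)+S(y))\sqrt{\mathcal H(|x-y|)}. \tag{8}$$

*Step 1: test functions of every order.* We claim that for each $k\ge1$ there are uniformly bounded functions $T$, indexed by $u\to0$, for which $F$ is smooth and
$$|F^{(k)}(0)|\ge u^{\nu-k+o(1)},\qquad \sup_{|x|\le u}|F^{(l)}(x)|\le u^{\nu-l-o(1)},\qquad \sup_{|x|\le u}S(x)^2\le u^{\nu-o(1)} \tag{9}$$
for every fixed $l\geq1$.

Suppose first that $\nu=0$, with an atom at $z_0\ne0$. Choose $\chi\in C_c^\infty(\mathbb R)$ with $\chi^{(k)}(0)\ne0$. Put $T(z)=\chi(2u^{-1}\ln(z/z_0))$ if $z/z_0>0$, and $T(z)=0$ otherwise. The mass of a punctured neighbourhood of $z_0$ tends to zero with its size. So $u^lF^{(l)}(x)=\mathbb P(U=z_0)\chi^{(l)}(x/u)+o(1)$ uniformly for $|x|\le u$, and (9) follows.

Now let $0<\nu<2$. We need an elementary inequality. For $M\geq2$ and numbers $p_{-M},\dots,p_M\ge0$, let $P=\max_jp_j>0$ and $E=\max_{|j|<M}|p_{j-1}-2p_j+p_{j+1}|$. Then
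$$(\sqrt{p_1}-\sqrt{p_0})^2\le32M^{-2}(\sqrt{p_M}-\sqrt{p_0})^2+16M^4E^2/P. \tag{10}$$
This is clear if $M^2E\ge P/4$, because the left side is at most $P$. Otherwise, use
$$|p_j-p_0-j(p_1-p_0)|\le M^2E,\qquad |j|\le M.$$
Adding this bound for $j$ and $-j$, where $p_j=P$, gives $p_0\ge P/4$. So the left side of (10) is at most $4(p_1-p_0)^2/P$. The same bound for $j=M$ gives $M|p_1-p_0|\le2\sqrt P\,|\sqrt{p_M}-\sqrt{p_0}|+M^2E$, and (10) follows.

Choose $u'\in(0,u]$ with $H^2(\mu_0,\mu_{u'})\ge\mathcal H(u)/2$. Let $p_j$ be the density of $\mu_{ju'}$ with respect to a common dominating measure. With $0/0=0$, define
$$T=\frac{p_{-1}-2p_0+p_1}{p_{-1}+p_0+p_1},\qquad \Gamma=\int\frac{(p_{-1}-2p_0+p_1)^2}{p_{-1}+p_0+p_1}\le8\mathcal H(u).$$
By scale invariance, shifting the three indices does not change $\Gamma$. Integrating (10) therefore yields
$$\mathcal H(u)/2\le32M^{-2}\mathcal H(Mu)+96M^5\Gamma .$$
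Since $\nu<2$, the first term on the right is at most $\mathcal H(u)/4$ when $M=\lceil u^{-\lambda}\rceil$, for each fixed $\lambda\in(0,1)$ and small $u$. Letting $\lambda$ tend to zero slowly gives $\Gamma=u^{\nu+o(1)}$. The parameters $w$ and $R$ below are chosen in the same way.

We have $|T|\le2$, $S(0)^2\le\Gamma$ and $F(-u')-2F(0)+F(u')=\Gamma$. By (8), for $R\ge u$ and $|x|,|y|\le R$,
$$S(x)^2\le25\mathcal H(R),\qquad |F(x)-F(y)|\le10\sqrt{\mathcal H(R)\mathcal H(|x-y|)}. \tag{11}$$
Since $\nu>0$, there is $w=u^{1+o(1)}\le u$ with $10\sqrt{\mathcal H(2u)\mathcal H(w)}\le\Gamma/8$. Replace $T$ by
$$\bar T(z)=\int T(e^{wy/2}z)\chi(y)\,dy,$$
where $\chi$ is a smooth probability density supported in $[-1,1]$. Then $\bar F(x)=\int F(x+wy)\chi(y)dy$ is smooth, and its second difference at $0$ with step $u'$ is at least $\Gamma/2$. Hence
$$\sup_{[-u,u]}|\bar F'|\ge\frac\Gamma{4u},\qquad \sup_{[-u,u]}|\bar F''|\ge\frac\Gamma{2u^2}.$$
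On $[-2R,2R]$, inequality (11) gives
$$\bar S^2+|\bar F-F(0)|\lesssim\mathcal H(3R),\qquad |\bar F^{(l)}|\lesssim w^{-l}\mathcal H(3R)\quad(l\ge1). \tag{12}$$

For $k\ge3$, use the interpolation inequality on $[-R,R]$,
$$\|\bar F''\|_\infty\le C_k\big(R^{-2}\|\bar F-F(0)\|_\infty+R^{k-2}\|\bar F^{(k)}\|_\infty\big).$$
Since $\nu<2$, we can choose $R=u^{1-o(1)}\ge u$ so that the first term on the right contributes at most $\Gamma/(4u^2)$. For $k\le2$, take $R=u$. In all cases there is $x_*\in[-R,R]$ with $|\bar F^{(k)}(x_*)|\ge u^{\nu-k+o(1)}$. By (12), the function $z\mapsto\bar T(e^{x_*/2}z)$ satisfies (9).

*Step 2: combining scales.* Fix $A>0$. We show that for small $t$ there is a function $\Psi_t$ such that, for all $|\Delta|\le t$,
$$\Big|\int\Psi_t\,d\mu_\Delta-(e^\Delta-1)\Big|\le t^A,\qquad \int\Psi_t^2d\mu_\Delta\le t^{2-\nu-7\delta},\qquad \|\Psi_t\|_\infty\le t^{1-\nu-4\delta}. \tag{13}$$
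Choose an integer $K>A/\delta$. Put $\tau=t^{1-\delta}$, $\lambda=\delta/K^3$ and $u_k=\tau^{1-\lambda(K+1-k)}$ for $1\le k\le K$. Let $T_k,F_k$ satisfy (9) with order $k$ and scale $u_k$. The $K\times K$ matrix
$$\mathsf M_{lk}=\tau^lu_k^{-\nu}F_k^{(l)}(0)$$
satisfies $|\mathsf M_{lk}|\le\tau^{\lambda l(K+1-k)-o(1)}\le1$ and $|\mathsf M_{kk}|\ge\tau^{\lambda k(K+1-k)+o(1)}$.

Among permutations $\pi$, the identity is the unique minimizer of $\sum_k\pi(k)(K+1-k)$. So the diagonal product dominates the determinant, and $|\det\mathsf M|\ge\tau^{\delta+o(1)}$. By Cramer's rule, the system $\sum_k\mathsf M_{lk}c_k=\tau^l$, $1\le l\le K$, has a solution with $|c_k|\le t^{1-3\delta}$. Set
$$\Psi_t=\sum_{k=1}^Kc_ku_k^{-\nu}\big(T_k-F_k(0)\big).$$
The functions $\Delta\mapsto\int\Psi_td\mu_\Delta$ and $e^\Delta-1$ have the same Taylor polynomial of degree $K$ at $0$. By (9), they differ by at most $(t/\tau)^{K+1}t^{-o(1)}\le t^A$ on $[-t,t]$. The other two bounds in (13) follow from (9) and $u_k\ge t$.

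*Step 3: the response.* Where $\tilde r(X)\le n^\delta\sigma$, take $Z=W-\tilde r(X)$. It is conditionally unbiased, and $|Z|\lesssim n^\delta\sigma$.

Elsewhere, let $t$ be the power of two in $[2\sigma/\tilde r(X),4\sigma/\tilde r(X))$, and take
$$Z=\tilde r(X)\,\Psi_t\!\left(\frac{Y-g(X)}{\sqrt{\tilde r(X)}}\right).$$
Given $X$, the argument of $\Psi_t$ has law $\mu_\Delta$, where $\Delta=\ln(r/\tilde r)(X)$ and $|\Delta|\le t$. Also $\sigma\lesssim t\le4n^{-\delta}$ and $t\,\tilde r(X)\le4\sigma$. For $A$ large enough, (13) gives (6) with a fixed multiple of $\delta$. $\square$

When the law is unknown, we use high powers of $W$. Their expectations are estimated from residuals that still contain the error of the pilot. The next lemma shows that this error changes the target, in effect, only by a constant factor.

**Lemma 3.** *Fix $0\le\nu<2$, $0<a\le a_*$ and $\delta,c_5>0$. Let the law of $U$ belong to $\mathcal U_\nu$, let $r\in\mathcal F$ satisfy $\|r\|_\infty\ge c_5$, and let $\|\tilde r-\kappa r\|_\infty\le\sigma$ for an unknown $\kappa\in[1/2,2]$. From $\tilde r$ and an auxiliary block of $\asymp n$ observations, one can construct a function $Z$ and a number $\widehat G(1)$ with the following property. For some $\kappa'=\kappa(1+O(\sigma))$, with probability $1-O(n^{-2})$, $Z$ is an $(a,\delta)$-response for $\kappa'r-\tilde r$ and*
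$$|\kappa'\widehat G(1)-1|\lesssim\sqrt{\ln n/n}.$$

**Proof.** Let $\mathcal A=\{\tilde r\ge c_5/8\}$ and $\Delta=\ln(\kappa r/\tilde r)$. By equicontinuity and A3, $\mathbb P(X\in\mathcal A)\gtrsim1$. On $\mathcal A$ we have $|\Delta|\lesssim\sigma$. Define
$$Q(z)=\mathbb E[e^{z\Delta(X)}\mid X\in\mathcal A],\qquad G(z)=\mathbb E[(W/\tilde r(X))^z\mid X\in\mathcal A]=\kappa^{-z}Q(z)\,\mathbb E|U|^{2z},$$
the first for complex $z$ and the second for $z\ge1$. Put $\kappa'=\kappa/Q(1)=1/G(1)$. Wherever $r,\tilde r>0$,
$$\frac{(W/\tilde r(X))^z}{G(z)}=\frac{|U|^{2z}}{\mathbb E|U|^{2z}}\cdot\frac{e^{z\Delta(X)}}{Q(z)}. \tag{14}$$
The first factor has mean one. By (5) with $t=1/(2z)$, it is $O(z^\nu)$, and so is its second moment.

Let $\widehat G(z)$ be the empirical version of $G(z)$ in the auxiliary block. Since $\nu a_*<1$, Bernstein's inequality shows that, with probability $1-O(n^{-2})$,
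$$|\widehat G(z)/G(z)-1|\lesssim\sqrt{z^\nu\ln n/n}\quad\text{for all integers }1\le z\le1/\sigma. \tag{15}$$
The case $z=1$ is the last assertion of the lemma.

Let $\tau=n^\delta\sigma$. Where $\tilde r(X)\le\tau$, take $Z=W-\tilde r(X)\widehat G(1)$ divided by $\widehat G(1)$. Then $|Z|\lesssim\tau$, and the bias for $\kappa'r-\tilde r$ is $O(\tau\sqrt{\ln n/n})$. This is enough for (6).

Now let $X=x$ with $\tilde r(x)>\tau$, and put $\lambda=\lfloor\tilde r(x)/\tau\rfloor$. Both $\lambda|\Delta(x)|$ and $\lambda\sigma$ are $O(n^{-\delta})$. Hence
$$q(z)=e^{z\lambda\Delta(x)}/Q(z\lambda)$$
is analytic and bounded on a disc $|z|\le cn^\delta$. It satisfies $q(0)=1$ and $\tilde r(x)q(1/\lambda)=\kappa'r(x)$.

Let $\ell_0,\dots,\ell_K$ be the Lagrange polynomials for the nodes $0,\dots,K$. By Cauchy's estimate and the interpolation remainder formula,
$$q(1/\lambda)-1=\sum_{k=1}^K\ell_k(1/\lambda)\big(q(k)-1\big)+O(n^{-\delta(K+1)}). \tag{16}$$
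Fix $K$ so large that the remainder is at most $\varepsilon$, and set
$$Z=\tilde r(x)\sum_{k=1}^K\ell_k(1/\lambda)\left(\frac{(W/\tilde r(x))^{k\lambda}}{\widehat G(k\lambda)}-1\right).$$
Since $\ell_k(0)=0$ for $k\ge1$, we have $\tilde r(x)|\ell_k(1/\lambda)|\lesssim\tau$. Also $K\lambda\le1/\sigma$ for large $n$. Thus (14) and (15) give $|Z|\lesssim\tau\sigma^{-\nu}$ and $\mathbb E[Z^2|X=x]\lesssim\tau^2\sigma^{-\nu}$. By (14)–(16),
$$\big|\mathbb E[Z|X=x]-(\kappa'r-\tilde r)(x)\big|\lesssim\varepsilon+\tau\sqrt{\sigma^{-\nu}\ln n/n}\lesssim n^\delta\varepsilon\sqrt{\ln n}.\qquad\square$$

The next lemma is a Hellinger form of results in [15,16]. We include its short proof.

**Lemma 4.** *Let $P_0,P_1$ be laws of a vector $(\Delta_1,\dots,\Delta_n)\in[-t,t]^n$. Let $P_0',P_1'$ be the corresponding laws of $(e^{\Delta_i/2}U_i)_{i\le n}$, where the $U_i$ are independent copies of $U$, independent of the vector. Let $\mathcal R$ contain each index independently with probability $p$. Suppose either that $p=1$, or that the family $(\mu_\Delta)$ is dominated and $p\ge8\mathcal H(2t)$. Then*
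$$H^2(P_0',P_1')\le\mathbb E\,H^2(P_{0,\mathcal R},P_{1,\mathcal R}),$$
*where $P_{j,\mathcal R}$ is the law of $(\Delta_i)_{i\in\mathcal R}$ under $P_j$.*

**Proof.** The case $p=1$ is the data processing inequality. In the other case, first let $n=1$. Let $w_\Delta$ be the density of $\mu_\Delta$, and put $\bar P=(P_0+P_1)/2$, $\bar w=\int w_\Delta d\bar P$ and $\xi=d(P_0-P_1)/d\bar P$. The two output densities have sum $2\bar w$ and difference $\int\xi(w_\Delta-\bar w)d\bar P$. By the Cauchy–Schwarz inequality, the square of the difference is at most
$$4\bar w\int\xi^2(\sqrt{w_\Delta}-\sqrt{\bar w})^2d\bar P .$$
By convexity, $\int(\sqrt{w_\Delta}-\sqrt{\bar w})^2\le\mathcal H(2t)$. Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)\le2(\sqrt x-\sqrt y)^2$, we obtain
$$H^2(P_0',P_1')\le2\mathcal H(2t)\int\xi^2d\bar P\le8\mathcal H(2t)H^2(P_0,P_1)\le pH^2(P_0,P_1).$$
The last quantity is the squared distance for the channel that reveals $\Delta$ with probability $p$ and erases it otherwise.

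For general $n$, replace the $i$th output by this erasure output, one index at a time. Let $q_0,q_1$ be the densities of the remaining outputs. The joint Hellinger affinity is $\int\sqrt{q_0q_1}\,(1-H_i^2/2)$, where $H_i$ is the distance between the conditional laws of the $i$th output. The case $n=1$, applied to the conditional laws of $\Delta_i$, shows that a replacement cannot increase the affinity. $\square$

It remains to treat exact observations of $r$. Let $x_0$ be the centre of the cube. Fix $r_0\in C_c^\infty((0,1)^d)$ such that $r_0\ge0$, $\|\partial^mr_0\|_{H^s}\le L/2$, and $r_0$ equals a constant $c_*>0$ on $[1/8,7/8]^d$.

**Lemma 5.** *There are a constant $C$ and, for all large $N$, priors $\Pi_0,\Pi_1$ on $\mathcal F$ with the following properties.*

*(a) Under both priors, $r=r_0e^\Delta$ with $\|\Delta\|_\infty\le CN^{-\gamma}$, and $\Delta=0$ outside $[1/8,7/8]^d$.*

*(b) The sets of values of $\partial^mr(x_0)$ under the two priors are at distance at least $N^{-s(1+2\gamma)/D}(\ln N)^{-C}$.*

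*(c) Let $\mathcal R\subseteq\{1,\dots,n\}$ contain each index with probability $p$, independently of the other indices and of the design, where $np=O(N)$. Given $\mathcal R$ and the design, let $H_{\mathcal R}$ be the Hellinger distance between the two laws of $(r(X_i))_{i\in\mathcal R}$. Then $\mathbb EH_{\mathcal R}^2\to0$ as $N\to\infty$.*

**Proof.** Fix $v_0\in C_c^\infty((-1,1)^d)$ with $\partial^mv_0(0)\ne0$ and $\|\partial^mv_0\|_{H^s}\le L/4$. For a large constant $C_2$, put
$$v(x)=b^{s+|m|}v_0\Big(\frac{x-x_0}b\Big),\qquad b^D=N^{-1-2\gamma}(\ln N)^{-C_2}. \tag{17}$$
Then $\|\partial^mv\|_{H^s}\le L/4$. Since $\gamma\le\gamma_0$, we also have $\|v\|_\infty\lesssim N^{-\gamma}$. Call $x_0+[-b,b]^d$ the window, and call $X_i$ revealed if $i\in\mathcal R$.

If $\gamma=\gamma_0$, take the point masses at $r_0$ and $r_0+v$. Here $Nb^d\to0$, so with probability tending to one no revealed point lies in the window. This proves the lemma in that case.

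From now on let $\gamma<\gamma_0$, which forces $d\ge2$.

*The priors.* Let $B$ attain the minimum in (3). Define $\omega$ by $\omega^{|B|}=1/(N\ln N)$, and let $K=\lceil\ln N\rceil$. Introduce coordinates $y=y(x)$ by
$$y_l=(x_l-1/2)/\omega\quad(l\in B),\qquad y_l=8(x_l-1/2)\quad(l\notin B).$$
Let $k$ range over the integer vectors with $|k_l|\le1/(8\omega)$ for $l\in B$ and $k_l=0$ otherwise. Fix $\chi\in C_c^\infty((-2,2)^d)$ with $\chi=1$ on $[-1,1]^d$.

Let $(e_\beta)$ be the tensor Legendre polynomials of degree at most $K$ in each variable, orthonormal for the uniform probability on $[-2,2]^d$. Let $\zeta_{k,\beta}$ be independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. Define
$$V_\zeta(x)=\sigma_0\sum_k\chi(y-k)\sum_\beta\zeta_{k,\beta}\,e_\beta(y-k),\qquad \sigma_0=\omega^{s+|m_B|}(\ln N)^{-C_1}.$$
This function is supported in $[1/8,7/8]^d$.

By Markov's inequality for polynomials, the derivatives of any fixed order of the inner sums are bounded on $[-2,2]^d$ by a power of $K$. The cutoffs have bounded overlap. So, for $C_1$ and $N$ large,
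$$\|\partial^mV_\zeta\|_{H^s}\le L/4,\qquad \|V_\zeta\|_\infty\le N^{-\gamma},\qquad \|\partial^mV_\zeta\|_\infty\le\omega^s .$$
Let $\Pi_\theta$ be the law of $r_0+V_\zeta+\theta v$ for $\theta=0,1$. These functions belong to $\mathcal F$ and satisfy (a). Since $(1+2\gamma)/D<1/d\le1/|B|$, we have $\omega=o(b)$, and (b) follows.

*Hiding the bump.* Write $y^i=y(X_i)$. For each revealed $X_i$ in the window, choose $k(i)$, depending only on $X_i$, with $\|y^i-k(i)\|_\infty\le1$. Let $\mathcal N_i$ be the set of other revealed indices $j$ with $\|y^j-k(i)\|_\infty<2$.

Let $\mathcal E$ be the event that, for all such $i$, we have $|\mathcal N_i|\le K$ and $|y^i-y^j|\ge1/N$ for every $j\in\mathcal N_i$. The density of $y(X)$ is at most $c_3\omega^{|B|}$. Union bounds give
$$\mathbb P(\mathcal E^c)\lesssim N\big(O(1/\ln N)\big)^K+N^2\omega^{|B|}N^{-d}\to0 .$$

On $\mathcal E$, define
$$Q_i(y)=\prod_{j\in\mathcal N_i}\frac{\langle y-y^j,\,y^i-y^j\rangle}{|y^i-y^j|^2},\qquad A_i=\prod_{j\in\mathcal N_i}\frac{4\sqrt d}{|y^i-y^j|}.$$
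The polynomial $Q_i$ has degree at most $K$ and is bounded by $A_i$ on $k(i)+[-2,2]^d$. The function $\chi(y-k(i))Q_i(y)$ equals one at $y^i$ and zero at every other revealed point.

Let $(c_{k,\beta})_\beta$ be the coefficients of $\sigma_0^{-1}\sum_{i:k(i)=k}v(X_i)Q_i$ in the basis $e_\beta(\cdot-k)$. Then, for every $\zeta$,
$$V_{\zeta+c}=V_\zeta+v\quad\text{at all revealed points.} \tag{18}$$
At most $K+1$ indices share a value of $k(i)$. Parseval's identity gives
$$|c|^2\lesssim K\sigma_0^{-2}b^{2(s+|m|)}\sum_iA_i^2 .$$

The square root of the density of $\zeta_{k,\beta}$ has a square integrable derivative on $\mathbb R$. Since $H^2$ is subadditive over products, the laws of $\zeta$ and $\zeta+c$ are at squared distance $O(|c|^2)$. By (18) and data processing, $H_{\mathcal R}^2\lesssim|c|^2$ on $\mathcal E$.

Finally, condition on $X_i$ and on $i\in\mathcal R$. The other points are independent, and $d\ge2$, so
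$$\mathbb E[A_i^2\mathbf 1_{\mathcal E}\mid X_i,\,i\in\mathcal R]\le\Big(1+pc_3\omega^{|B|}\int_{1/N\le|y|\le4\sqrt d}\frac{16d}{|y|^2}\,dy\Big)^n\le\exp\big(O(N\omega^{|B|}\ln N)\big)=O(1).$$
The expected number of revealed points in the window is $O(Nb^d)$. Hence
$$\mathbb EH_{\mathcal R}^2\lesssim\mathbb P(\mathcal E^c)+KNb^D\sigma_0^{-2}.$$
Since $\sigma_0^2=N^{-2\gamma}(\ln N)^{-2\gamma-2C_1}$, this tends to zero when $C_2>2\gamma+2C_1+1$. $\square$

## 4. Main Theorem

The **minimax exponent** of a family of models is the supremum of the numbers $\rho$ for which some estimators $T_n$ satisfy $\mathbb P(\|T_n-\partial^mr\|_\infty>n^{-\rho})\to0$ uniformly over the family.

**Theorem 1.** *Let $d\ge1$, $m\in\mathbb N_0^d$ and $s>0$. Fix $g$ and $h$ satisfying A2 and A3, assume A4, and let $\rho(\nu)$ be given by (3).*

*(i) Fix an error law with $\mathcal H(t)\lesssim t^\nu$, where $0\le\nu\le2$. Every law qualifies for $\nu=0$. There is a constant $C$ such that*
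$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{r\in\mathcal F}\ \mathbb P\Big(|T_n-\partial^mr(x_0)|\ge n^{-\rho(\nu)}(\ln n)^{-C}\Big)\ge\frac13 .$$

*(ii) Let the error law be known and have index $\nu\in[0,2]$. Then the minimax exponent over $\mathcal F$ equals $\rho(\nu)$. For each $\eta>0$, a wavelet estimator of the form (7) satisfies*
$$\sup_{r\in\mathcal F}\mathbb P\Big(\|\widehat{\partial^mr}-\partial^mr\|_\infty>n^{-\rho(\nu)+\eta}\Big)=O(n^{-2}).$$

*(iii) Let $0\le\nu<2$ and $0<c_5\le c_*/2$. Let the error law be unknown in $\mathcal U_\nu$, and let $r$ range over $\{r\in\mathcal F:\|r\|_\infty\ge c_5\}$. Then the minimax exponent equals $\min\{\rho(\nu),1/2\}$. Every smaller exponent is attained with failure probability $O(n^{-2})$.*

*(iv) Let $d\ge2$ and $m\ne0$. Let $\mathcal F_0$ be the set of smooth $r$ on $[0,1]^d$ with $0\le r\le L$ and $\|\partial^mr\|_{H^s([0,1]^d)}\le L$, without condition A1. There is $c>0$ such that, for every error law,*
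$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{r\in\mathcal F_0}\ \mathbb P\big(|T_n-\partial^mr(x_0)|\ge cn^{-s/D}\big)\ge\frac13 .$$

**Remark 1.** By the Borel–Cantelli lemma, the upper bounds in (ii) and (iii) are almost sure rates, as in [1]. For every $\nu<2$, both exponents are strictly larger than $s/D$. Part (iv) shows that A1, which serves in [1] to integrate by parts, is needed for this gain when $d\ge2$ and $m\ne0$.

**Remark 2.** Replacing $\gamma$ by $\gamma_0$ in (3) gives (2). The equality $\gamma=\gamma_0$ means that $\sum_{i\notin B}m_i\le\gamma_0(d-|B|)$ for all nonempty $B$. This is equivalent to $d\max_im_i\le s+|m|$. If that condition fails and $\nu<2$, then $\rho(\nu)$ is strictly smaller than (2).

For example, take $d=2$, $s=1$ and uniform errors. The exponent in [1] is $1/8$ for all second derivatives. The minimax exponent is $1/5$ for $m=(1,1)$ and $3/16$ for $m=(2,0)$.

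**Remark 3.** If $|U|=1$, then $r(X_i)$ is observed exactly, and the theorem concerns numerical differentiation from random samples. For $d=2$, $m=(1,0)$ and $s<1$, difference quotients on a regular grid of $n$ points have error $O(n^{-s/2})$. Random points give only the exponent $s(1+2s)/(2s+4)$, which is less than $s/2$.

**Proof.** *Proof of (i).* Take the priors of Lemma 5 with $N=n^{1/(1+\nu\gamma)}$. Let $t=CN^{-\gamma}$ be the bound in part (a) of that lemma.

If $\nu=0$, put $p=1$. If $\nu>0$, put $p=8\mathcal H(2t)$, which is less than one for large $n$. In this second case $\Delta\mapsto\mu_\Delta$ is Hellinger continuous, so the family is dominated by a mixture over rational $\Delta$. In both cases $np\lesssim nN^{-\nu\gamma}=N$.

Given the design, the observations
$$Y_i=g(X_i)+\sqrt{r_0(X_i)}\,e^{\Delta(X_i)/2}U_i$$
are functions of the outputs in Lemma 4. The design has the same law under both priors. By Lemmas 4 and 5(c), the squared Hellinger distance between the two mixture laws of the sample is at most $\mathbb EH_{\mathcal R}^2\to0$.

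Hence the two error probabilities of any test have sum at least $1-o(1)$. An estimator whose error is less than half the distance in Lemma 5(b) identifies the prior. Since $N^{-s(1+2\gamma)/D}=n^{-\rho(\nu)}$, part (i) follows.

*Proof of (ii).* If $\nu>0$, part (i) applies with every $\nu'\in[0,\nu)$, and $\rho$ is continuous. If $\nu=0$, it applies directly. So the minimax exponent is at most $\rho(\nu)$.

For $\nu=2$, the upper bound is Lemma 1 with $\tilde r=0$ and $Z=W$. Now let $\nu<2$. Split the sample into a fixed number of blocks of size $\asymp n$, and start with $\tilde r=0$, $a=0$ and $Z=W$.

Suppose that earlier blocks have produced a pilot with error at most $n^{-a}$, where $0<a\le a_*$. Condition on those blocks. Lemma 2 supplies a response with arbitrarily small $\delta$. Lemma 1 then gives, from a fresh block, a pilot with error at most $n^{-a'}$ for any prescribed
$$a'<\Theta(a):=\frac{\gamma\,(1+(2-\nu)a)}{1+2\gamma}.$$
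The first step does the same with $a=0$.

The map $\Theta$ is affine, has slope in $(0,1)$, and has fixed point $a_*$. Thus any $a<a_*$ is reached in a number of steps that does not depend on $n$. Each step fails with probability $O(n^{-2})$.

On the last block, Lemmas 1 and 2 give a derivative estimator with error at most
$$n^{2\delta}\,n^{-(1+(2-\nu)a)s/D}.$$
Since $1+(2-\nu)a_*=(1+2\gamma)/(1+\nu\gamma)$, it remains to take $a$ close to $a_*$ and $\delta$ small.

*Proof of (iii).* Run the same iteration with Lemma 3 in place of Lemma 2, using one auxiliary block at each step. The first pilot estimates $r$. Each later pilot estimates a multiple $\kappa r$, and $\kappa=1+o(1)$ because there are boundedly many steps. Lemma 1 applies to $\kappa r$ with $2L$ in place of $L$.

The last step estimates $\kappa'\partial^mr$ with error at most $n^{-\rho(\nu)+\eta}$. Multiplying by the corresponding $\widehat G(1)$ gives an estimator of $\partial^mr$ with error $O(n^{-\rho(\nu)+\eta}+\sqrt{\ln n/n})$.

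For the lower bound, $\mathcal U_\nu$ contains the law (4) when $\nu>0$, and the uniform law on $\{-1,1\}$ when $\nu=0$. The priors of Lemma 5 satisfy $\|r\|_\infty\ge c_*/2$. So the proof of (i) bounds the exponent by $\rho(\nu)$.

Next, for $p\in[1/2,1]$, let $r=pr_0$. Let $U$ take the values $\pm p^{-1/2}$ with probability $p/2$ each, and the value $0$ otherwise. These models belong to the family. The residual $Y-g(X)$ is $\sqrt{r_0(X)}$ times a random sign times a Bernoulli$(p)$ variable. Thus $p=1/2$ and $p=1/2+n^{-1/2}$ cannot be distinguished with error probabilities tending to zero. The two targets differ by $n^{-1/2}\|\partial^mr_0\|_\infty$, so the exponent is at most $1/2$.

*Proof of (iv).* We may assume $m_1\ge1$, so that $\partial^m$ annihilates functions of $x_2$. Divide $[0,1]$ into $n^3$ equal intervals. Let $\zeta$ take independent constant values on them, with density $\cos^2(\pi z/2)$ on $[-1,1]$. Smooth its jumps on a fixed set of measure $n^{-2}$, keeping $|\zeta|\le1$.

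Let $v$ be the bump in (17), now with $b^D=c'/n$, and consider
$$r(x)=\tfrac L4\big(2+\zeta(x_2)\big)+\theta v(x),\qquad \theta\in\{0,1\}.$$
These functions belong to $\mathcal F_0$ for large $n$, and $\partial^mr(x_0)=\theta b^s\partial^mv_0(0)$.

With probability tending to one, the second coordinates of the $X_i$ lie in distinct intervals and avoid the smoothing set. For such a design the values $r(X_i)$ are independent. Their two laws are at squared Hellinger distance $O(\sum_iv(X_i)^2)$, and this bound has expectation $O(nb^D)=O(c')$.

By data processing, for small $c'$ the two mixture laws of the sample are eventually within total variation distance $1/3$, whatever the error law. The testing argument of (i) completes the proof. $\square$

## 5. Conclusions

For errors independent of the design, the exponent $s/(2s+2|m|+d)$ of Kou and Zhang can be multiplied by exactly $(1+2\gamma)/(1+\nu\gamma)$ when the error law is known and has index $\nu$. No law allows a factor larger than $1+2\gamma$. The number $\gamma$ measures how well $r$ itself can be approximated when only $\partial^mr$ is smooth. It has no effect for regular errors, but it determines the gain for irregular ones. Under the endpoint condition (5) and a lower bound on $\max r$, not knowing the law only truncates the exponent at $1/2$.

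The upper and lower bounds agree in their exponents, and we have not determined the subpolynomial factors. For a known bounded law that has no index, Theorem 1(i) and Lemma 1 place the minimax exponent between $s/D$ and $(1+2\gamma)s/D$, but do not identify it.
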